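# How Much Hamming Distance Does Replication Buy? Upper and Lower Bounds for Large Reducers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a Hamming distance one round of map-reduce can handle at a given replication rate. The inputs are $b$-bit strings, every pair within distance $d$ must meet at a reducer, and a reducer holds at most $2^{b-\ell}$ strings, where $1\le\ell\le b/2$. The answer is governed by $\tau=d\sqrt{\ell/b}$. For $\tau\le1$, the optimal replication rate is $1+\Theta(\tau)$. For $\tau\ge1$ and $d\ell\le b$, it is $\Theta(\tau^2)$ provided $d\le\sqrt{b/\log b}$; without that proviso we determine it to within a factor $O(\log 2\tau)$. For $d\ell\ge b$ and $d\le b^{0.49}$, it is $d\cdot2^{\Theta(d\ell/b)}$ up to a constant factor. When $d\ell\le b/2$, counting the outputs of a reducer cannot prove any lower bound above 2. We use a different method, which separates strings by random sets of reducers and then applies concentration of measure.

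## 1. Introduction

We work in the model of one-round map-reduce due to Afrati, Das Sarma, Salihoglu and Ullman [1]. It judges an algorithm by its *reducer size* $q$, the most inputs any reducer is given, and its *replication rate* $r$, the average number of reducers that receive an input. Its central example is finding pairs of $b$-bit strings at small Hamming distance.

### 1.1 Distance as Part of the Tradeoff

Two algorithms in [1] suggest our question. The first partitions strings by weight and shows that, for distance 1 and very large reducers, the replication rate can be close to 1. The second, Splitting, handles any distance $d$, but sends every string to at least $d+1$ reducers. Must replication grow linearly with distance? If we can afford two copies of each string, or ten, how large a distance can we handle?

Write $q=2^{b-\ell}$, so that a reducer is responsible for at most a fraction $2^{-\ell}$ of the possible inputs. Thus $2^\ell$ is the degree of parallelism, and for long strings $\ell$ is naturally much smaller than $b$. We study $\ell\le b/2$. Two quantities appear throughout:
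$$\tau=d\sqrt{\ell/b},\qquad \eta=d\ell/b,\qquad\text{so that }\tau^2=d\eta .$$

### 1.2 What the Answer Looks Like

The replication rate can tend to 1 exactly when $\tau\to0$. The join is therefore essentially embarrassingly parallel until the distance reaches order $\sqrt{b/\ell}$. Beyond that point, as long as $d\le\sqrt{b/\log b}$, the optimal rate grows *quadratically* in $d$. It reaches order $d$ only when $d$ is of order $b/\ell$.

**Example 1.1.** Let $\ell=\sqrt b$. Every distance $d=o(b^{1/4})$ can be handled with replication rate $1+o(1)$. For $d=b^{1/3}$, the optimal rate is $\Theta(b^{1/6})$. At that distance Splitting pays more than $b^{1/3}$, and the lower-bound recipe of [1] gives at most $1+o(1)$.

### 1.3 Outline of the Paper

- We fix the model, explain why counting outputs fails, and state our results (Section 2).
- We determine when, and how fast, the replication rate approaches 1 (Section 3).
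- We prove the quadratic tradeoff (Section 4). Its lower bound is our main contribution.
- We show that the same argument forces a factor $d$ in front of the known exponential bound when $\eta\ge1$ and $d\le b^{0.49}$ (Section 5).

### 1.4 Related Work

Splitting comes from [2], and algorithms based on covering codes appear in [3]. Beame and Rashtchian [7] use random Hamming balls as reducers and prove lower bounds for distances above 1. Their upper bounds are exponential in $d$. Their lower bounds hold even for algorithms that miss a constant fraction of the pairs, and so cannot detect the cost found here (see Section 2.2).

A mapping schema resembles a locality-sensitive hashing scheme without false negatives. The upper bound $d\,2^{O(\eta)}$ for $\eta\ge1$ is essentially due to Arasu, Ganti and Kaushik [5] and Pagh [14]; we include a proof for completeness. Ahle [4] combines balls with partitions of the bit positions to obtain optimal exponents, up to lower-order terms. Lower bounds for hashing [11, 13] have the form $2^{\Omega(\eta)}$. We know of no earlier superconstant lower bound for our problem when $\eta\le1$.

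We borrow several ideas. Carving out balls in random order is due to Călinescu, Karloff and Rabani [8], and Balogh, Mészáros and Wagner [6] use balls to cut the hypercube into small pieces. The matching lower bound for their problem [16] uses small-set expansion to pass to a random subcube, as we do in Section 4.2. Those pieces are disjoint, whereas our difficulty is that each string lies in many reducers. Separating two small sets by a random set, with costs that decrease geometrically, is the idea behind the disjointness protocol of Håstad and Wigderson [9].

## 2. The Model

### 2.1 Mapping Schemas for Distance d

Throughout, $b,d,\ell$ are integers with $1\le d\le b$ and $1\le\ell\le b/2$. Logarithms are to base 2, and all implied constants are absolute. The *density* $\mu(A)$ of a set $A\subseteq\{0,1\}^b$ is $|A|/2^b$. Density within a subcube is defined likewise.

A *mapping schema* is a family of sets of strings, called *reducers*, such that:

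1. Every reducer has density at most $2^{-\ell}$.
2. Any two strings at distance at most $d$ lie in a common reducer.

Let $\Lambda(x)$ be the set of reducers containing $x$; it is never empty. For a uniformly random string $X$, the replication rate is
$$r=\mathbb E|\Lambda(X)|=\sum_A\mu(A).$$
We write $r^*$ for the least replication rate of any schema. We shall often use condition 2 in the following form: *if $\Lambda(x)\cap\Lambda(y)=\emptyset$, then $x$ and $y$ are at distance more than $d$.*

### 2.2 Why Counting Outputs Is Not Enough

The recipe of [1] compares the total number of outputs with the number that one reducer can cover. Consider partitioning the strings by their first $\ell$ bits. A random set of $i\le d$ positions meets the first $\ell$ with probability at most $\eta$. So this partition has replication rate 1 and covers at least a fraction $1-\eta$ of the outputs. For $\eta<1$, the recipe therefore cannot prove more than $r\ge1/(1-\eta)$. The cost we are looking for comes entirely from the remaining outputs.

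Subcubes are expensive reducers when every output is required. If $x$ lies in at most $d$ reducers, all of them subcubes, we can leave them all by flipping one fixed bit of each. Hence a schema made of subcubes has $r\ge d+1$.

### 2.3 Three Facts About the Cube

The first fact is the bounded-differences inequality [10], applied to the distance from $U$.

**Fact 2.1 (concentration).** *If $U,U'\subseteq\{0,1\}^n$ both have density at least $\delta$, then some $u\in U$ and $u'\in U'$ are at distance at most $\sqrt{2n\log(1/\delta)}$.*

To *resample at rate $\sigma$* is to replace each bit, independently with probability $\sigma$, by a fresh uniform bit.

**Fact 2.2 (small-set expansion [12, Section 9.5]).** *If $X$ is uniform and $X'$ is obtained from it by resampling at rate $\sigma$, then every set $A$ satisfies $\Pr[X,X'\in A]\le\mu(A)^{2/(2-\sigma)}\le\mu(A)^{1+\sigma/2}$.*

Summing over the reducers of a schema gives
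$$\mathbb E|\Lambda(X)\cap\Lambda(X')|\le r\,2^{-\sigma\ell/2}.\tag{1}$$

**Fact 2.3 (Talagrand [15]).** *Let $B$ have density $t\in(0,1)$. Let $h_B(x)$ be the number of neighbors of $x$ outside $B$ if $x\in B$, and 0 otherwise. For an absolute constant $\kappa>0$,*
$$\mathbb E\sqrt{h_B(X)}\ \ge\ 2\kappa\,t(1-t)\sqrt{\log\frac1{t(1-t)}}.$$

### 2.4 Our Results

Table 1 lists our bounds. No attempt is made to optimize constants.

| Range | Further assumption | Lower bound on $r^*$ | Upper bound on $r^*$ |
|---|---|---|---|
| $\tau\le1$ | none | $1+\Omega(\tau)$ (Theorem 3.1) | $1+O(\tau)$ (Theorems 3.2, 4.6) |
| $\tau\ge1,\ \eta\le1$ | $d\le\sqrt{b/\log b}$ | $\Omega(\tau^2)$ (Theorem 4.4) | $O(\tau^2)$ (Theorem 4.6) |
| $\tau\ge1,\ \eta\le1$ | none | $\Omega(\min\{2^\ell,\tau^2/\log2\tau\})$ (Theorem 4.2) | $O(\min\{2^\ell,\tau^2\})$ (Theorem 4.6) |
| $\eta\ge1$ | $d\le b^{0.49}$ | $\Omega(d\,2^{\eta/100})$ (Theorem 5.1) | $O(d\,2^{12\eta})$ (Theorem 5.1) |

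**Table 1:** The optimal replication rate for distance $d$ and reducer size $2^{b-\ell}$, where $1\le\ell\le b/2$.

## 3. Replication Rates Near 1

### 3.1 Lower Bound for Small Distances

**Theorem 3.1.** $r^*\ge1+\kappa\tau/(2+\kappa\tau)$.

*Proof.* Let $S$ be a nonempty set of density at most $2^{-\ell}$, and apply Fact 2.3 to its complement $B$. The function $h_B$ is at most $b$, and is nonzero only on neighbors of $S$ outside $S$. So adding these neighbors multiplies the density of $S$ by at least $1+\kappa\sqrt{\ell/b}$.

For a reducer $A$, let $S_A$ be the set of strings sent to $A$ alone. Every string within distance $d$ of $S_A$ belongs to $A$. We may therefore apply the observation $d$ times, obtaining $\mu(A)\ge(1+\kappa\tau)\mu(S_A)$. Strings in no $S_A$ are sent to at least two reducers, so
$$r\ge2-\sum_A\mu(S_A)\ge2-\frac r{1+\kappa\tau}.$$
Solving for $r$ gives the theorem. ∎

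### 3.2 Upper Bound for Small Distances

**Theorem 3.2.** *If $\tau\le1/40$, then $r^*\le e^{80\tau}\le\min\{8,\,1+320\tau\}$.*

*Proof.* Let $V(t)$ be the size of a ball of radius $t$. Put $s=\sqrt{b\ell}$, $h=\sqrt{b/\ell}$ and $T=\lfloor b/2-s\rfloor$. Note that $40d\le h\le s=b/h$. By Hoeffding's inequality, $V(T)\le2^be^{-2\ell}\le2^{b-\ell}$.

Order all strings at random, and create a reducer for each string $z$. Send $x$ to reducer $z$ if $z$ is within distance $T$ of $x$ and no string within distance $T-d$ of $x$ precedes $z$. Each reducer gets at most $V(T)$ strings.

Suppose $x$ and $y$ are within distance $d$. Let $z$ be the first string that is within distance $T-d$ of either one. Then $z$ is within distance $T$ of both, and both are sent to $z$. So we have a mapping schema.

A given $x$ is sent to each of its $V(T)$ candidates with probability at most $1/V(T-d)$. Some order therefore has $r\le V(T)/V(T-d)$.

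To bound this ratio, let $m=\lfloor h/20\rfloor\ge h/40$, and note that $d+m\le s$. For $b/2-2s\le j\le b$,
$$\binom b{j-1}\Big/\binom bj=\frac j{b-j+1}\ge1-\frac{10s}b=1-\frac{10}h.$$
Hence, for $T-d\le t<T$, each of $\binom bt,\dots,\binom b{t+1-m}$ is at least $\frac12\binom b{t+1}$. It follows that $V(t+1)/V(t)\le1+2/m\le1+80/h$. Multiplying $d$ such ratios gives $r\le e^{80d/h}=e^{80\tau}$. ∎

## 4. The Quadratic Tradeoff

The argument of Section 3.1 uses only strings with a single reducer, so it cannot pass $r=2$. To go further, we start from two strings with no common reducer and move them close together while keeping that property.

### 4.1 Separating by a Random Set of Reducers

A *window* is a set $I$ of bit positions. An *$I$-fiber* is a subcube obtained by fixing all bits outside $I$. A set $R$ of reducers *separates* $S$ from $S'$ if $S\subseteq R$ and $S'\cap R=\emptyset$.

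**Lemma 4.1.** *Let $I$ be a window, let $G,G'$ be sets of strings, and let $K$ assign a set of reducers to each of these strings. Let $\pi,\delta>0$. Suppose a random set $R$ separates $K(x)$ from $K(x')$ with probability at least $\pi$ whenever $x\in G$, $x'\in G'$ and $K(x)\cap K(x')=\emptyset$.*

*Then we can obtain $H\subseteq G$ and $H'\subseteq G'$, each by deleting at most a fraction $2\delta/\pi$ of every $I$-fiber, with the following property. If $x\in H$, $x'\in H'$ and $K(x)\cap K(x')=\emptyset$, there are $U\subseteq G$ and $U'\subseteq G'$ such that:*

1. *$U$ and $U'$ are subsets of density at least $\delta$ of the $I$-fibers of $x$ and $x'$, respectively.*
2. *$K(y)\cap K(y')=\emptyset$ for all $y\in U$ and $y'\in U'$.*

*Proof.* For a fiber $F$, let $U_R(F)=\{y\in G\cap F:K(y)\subseteq R\}$. Say that $R$ *fails* $x\in F$ if $x\in U_R(F)$ and $|U_R(F)|<\delta|F|$. Any one $R$ fails at most $\delta|F|$ strings of $F$. So at most $(2\delta/\pi)|F|$ strings of $F$ are failed with probability $\pi/2$ or more. Delete them to get $H$. Define $H'$ in the same way from $U'_R(F)=\{y\in G'\cap F:K(y)\cap R=\emptyset\}$.

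For $x,x'$ as in the statement, $R$ separates $K(x)$ from $K(x')$ with probability at least $\pi$. It fails one of the two strings with probability less than $\pi$. Fix an $R$ that separates and fails neither, and take its sets $U_R$ and $U'_R$ in the two fibers. ∎

The conclusion holds for *every* pair of surviving strings with disjoint sets, however the pair was found. That is what will let us use the lemma repeatedly.

### 4.2 A Lower Bound with a Logarithmic Loss

**Theorem 4.2.** *Every schema has $r\ge2^\ell/8$ or $r\log(8r)\ge\tau^2/320$. Hence $r^*=\Omega(\min\{2^\ell,\tau^2/\log2\tau\})$ for $\tau\ge1$.*

*Proof.* Assume $r<2^\ell/8$, and let $\sigma=\min\{1,2\log(8r)/\ell\}$. Put each position in a window $I$ independently with probability $\sigma$. Let $X$ be uniform, and obtain $X'$ by giving $I$ fresh bits. Then $\Lambda(X)$ meets $\Lambda(X')$ with probability at most $1/8$. This follows from (1) if $\sigma<1$, and from $\sum_A\mu(A)^2\le r2^{-\ell}$ if $\sigma=1$.

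Let $k=8r$ and $G=G'=\{x:|\Lambda(x)|\le k\}$, a set of density at least $7/8$. Apply Lemma 4.1 with $K=\Lambda$, a uniformly random $R$, $\pi=4^{-k}$ and $\delta=\pi/16$. For every $I$, the sets $H$ and $H'$ have density at least $3/4$. Also, $|I|>4\sigma b$ with probability at most $1/4$.

These failure probabilities total at most $7/8$. So some outcome has $X\in H$, $X'\in H'$, $\Lambda(X)\cap\Lambda(X')=\emptyset$ and $|I|\le4\sigma b$. The resulting $U$ and $U'$ lie in the same fiber and are at distance more than $d$. By Fact 2.1,
$$d^2<8\sigma b\,(2k+4)\le160\,\sigma br\le320\,r\log(8r)\,b/\ell.\qquad∎$$

### 4.3 Removing the Logarithm

The logarithm comes from the length of the window. We resampled about $(b/\ell)\log r$ bits to make two strings lose all their common reducers.

We now use about $\log r$ windows, each of about $b/\ell$ bits. Once $j$ windows are revealed, we can predict, for most reducers, which of the two strings they might contain. A set $R$ biased toward these predictions separates with probability $2^{-O(r/2^j)}$, so the costs of the windows form a geometric series. Reducers that are spread too thinly to be predicted need separate treatment, which is the reason for the hypothesis on $\ell$ below.

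**Lemma 4.3.** *Consider a schema with replication rate $r$. Let $k=2^J$ be the least power of 2 with $k\ge100r$, and put $k_j=k/2^j$ and $n=12b/\ell$. If $\ell\ge112\,k(J+1)$, then*
$$d<2\sum_{j=0}^J\min\bigl\{n,\sqrt{24nk_j}\bigr\}.$$

*Proof.* We proceed in six steps.

**1. The random experiment.** Let $\varepsilon=12/\ell$, so that $(J+1)\varepsilon<1$. Assign each position independently to one of $I_0,\dots,I_J,W$, choosing each $I_j$ with probability $\varepsilon$. Let $X$ be uniform. Let $X'$ agree with $X$ on $W$ and have fresh bits elsewhere. We call $X$ the *left* string and $X'$ the *right* string.

Put $P_j=W\cup I_0\cup\dots\cup I_{j-1}$, so $P_0=W$. The *stage-$j$ data* are the partition of the positions and the restrictions of $X$ and $X'$ to $P_j$. Given these data, the other bits of both strings are uniform.

For a reducer $A$, let $f_{A,j}(x)$ be the density of $A$ among the strings that agree with $x$ on $P_j$. We use it to classify reducers in two ways.

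- $A$ is *large* if $f_{A,0}(X)\ge2^{-\ell/4}$, and *small* otherwise. This depends only on the stage-0 data. Let $K(x)$ be the set of large reducers containing $x$.
- At stage $j$, $A$ is *left-owned* if $f_{A,j}(X)\ge f_{A,j}(X')$, and *right-owned* otherwise. This depends only on the stage-$j$ data.

**2. Few large reducers have the wrong owner.** For $1\le j\le J$, let $N_j$ count the reducers in $K(X)$ that are right-owned at stage $j$. We claim that
$$\mathbb EN_j\le2r\,8^{-j}.\tag{2}$$
Fix $A$ and write $f=f_{A,j}$. Conditioning on the stage-$j$ data shows that $A$ contributes at most
$$\mathbb E\bigl[f(X)\cdot\mathbf 1[A\text{ is large}]\cdot\mathbf 1[f(X)\le f(X')]\bigr].$$
By Markov's inequality, $A$ is large with probability at most $2^{\ell/4}\mu(A)$. So outcomes with $f(X)<2^{-\ell/2}$ contribute at most $2^{-\ell/4}\mu(A)\le8^{-j}\mu(A)$.

The other outcomes contribute at most $\mathbb E\min\{g(X),g(X')\}$, where $g=f\cdot\mathbf 1[f\ge2^{-\ell/2}]$. To bound this, condition only on the set $P_j$. Then $f$ is a fixed function on $\{0,1\}^{P_j}$ with mean $\mu(A)$. On $P_j$, the string $X'$ is obtained from $X$ by resampling at rate
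$$\frac{j\varepsilon}{1-(J+1-j)\varepsilon}\ge j\varepsilon.$$
For each $t\ge0$, the set $\{g>t\}$ has density at most $2^{\ell/2}\mu(A)\le2^{-\ell/2}$. Fact 2.2 gives
$$\Pr[g(X)>t,\ g(X')>t]\le2^{-j\varepsilon\ell/4}\Pr[g(X)>t]=8^{-j}\Pr[g(X)>t].$$
Integrating over $t$ bounds this contribution by $8^{-j}\mu(A)$ as well. Summing over $A$ proves (2).

By (2) and Markov's inequality, the probability that $N_j>k/4^j$ for some $j\ge1$ is at most $\sum_{j\ge1}2(r/k)2^{-j}\le2/100$. The same proof applies to the left-owned reducers in $K(X')$.

**3. Small reducers are tiny in the window $I_0$.** Call a string $x$ *regular* if every small reducer containing $x$ has density at most $2^{-13k}$ in the $I_0$-fiber of $x$. Let $\varphi_A(x)$ denote the density of $A$ in that fiber.

Condition on the set $W$ and on the bits of $X$ there. Each remaining position lies in $I_0$ independently with probability $1/(J+1)$. If $A$ is small, Fact 2.2, applied to the cube on these positions, gives
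$$\mathbb E\bigl[\mathbf 1[X\in A]\,\varphi_A(X)\bigr]\le f_{A,0}(X)\,2^{-\ell/(8(J+1))}\le f_{A,0}(X)\,2^{-14k}.$$
Sum over small $A$ and remove the conditioning. By Markov's inequality, $X$ is irregular with probability at most $r2^{-k}\le1/100$. The same holds for $X'$.

**4. Nested sets of strings.** Let $G_*$ be the set of strings $x$ that agree with $X$ on $W$ and have $|\Lambda(x)|\le k$. Apply Lemma 4.1 to $G=G'=G_*$ with the map $\Lambda$, the window $I_0$, a uniform $R$, $\pi=4^{-k}$ and $\delta=2^{-12k}$. Call the results $H_*$ and $H'_*$.

Now define $G_j,G'_j,H_j,H'_j$ for $j=0,\dots,J$ in turn. Let $G_0$ and $G'_0$ be the sets of regular strings in $H_*$ and $H'_*$. For $j\ge1$:

- $G_j$ consists of the $x\in H_{j-1}$ that agree with $X$ on $P_j$ and for which at most $k/4^j$ members of $K(x)$ are right-owned at stage $j$.
- $G'_j$ consists of the $x'\in H'_{j-1}$ that agree with $X'$ on $P_j$ and for which at most $k/4^j$ members of $K(x')$ are left-owned at stage $j$.

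Let $\gamma=2^{-j-1}$. Form $R_j$ by independently including each left-owned reducer with probability $1-\gamma$ and each right-owned reducer with probability $\gamma$.

Suppose $x\in G_j$ and $x'\in G'_j$ have $K(x)\cap K(x')=\emptyset$. These two sets have at most $2k$ members in all, and at most $2k/4^j$ of them have the wrong owner. This is true also for $j=0$. Since $1-\gamma\ge4^{-\gamma}$ and $j+1\le2^j$, the set $R_j$ separates $K(x)$ from $K(x')$ with probability at least
$$(1-\gamma)^{2k}\,\gamma^{2k/4^j}\ge2^{-2k_j}\cdot2^{-2k_j}.$$
So we may apply Lemma 4.1 to $G_j,G'_j$ with the map $K$, the window $I_j$, $\pi=2^{-4k_j}$ and $\delta=2^{-12k_j}$. Call the results $H_j$ and $H'_j$.

**5. Choosing an outcome.** The sets $G_j$ and $H_j$ depend only on the stage-$j$ data. Given those data, $X$ is uniform on a union of $I_j$-fibers. Hence $\Pr[X\in G_j\setminus H_j]\le2\cdot2^{-8k_j}$. The $k_j$ are distinct positive integers, so these probabilities sum to less than $1/100$. Likewise $\Pr[X\in G_*\setminus H_*]\le1/100$, and Markov's inequality gives $\Pr[X\notin G_*]\le1/100$.

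Together with Steps 2 and 3, this shows $\Pr[X\notin H_J]\le6/100$. Similarly $\Pr[X'\notin H'_J]\le6/100$. By (1), $\Lambda(X)$ meets $\Lambda(X')$ with probability at most $r2^{-6(J+1)}\le1/100$.

Let $D_j=\min\{|I_j|,\sqrt{24|I_j|k_j}\}$. Since $\mathbb E|I_j|=n$, concavity gives $\mathbb ED_j\le\min\{n,\sqrt{24nk_j}\}$. So with probability at least $1/2$,
$$\sum_jD_j\le2\sum_j\min\bigl\{n,\sqrt{24nk_j}\bigr\}.\tag{3}$$
We can therefore fix an outcome in which (3) holds, $X\in H_J$, $X'\in H'_J$ and $K(X)\cap K(X')=\emptyset$. All the sets of Step 4 are now fixed.

**6. Closing the windows.** Starting from $(X,X')$, we treat $j=J,J-1,\dots,1$ in turn. At the start of turn $j$ we hold $x\in H_j$ and $x'\in H'_j$ with $K(x)\cap K(x')=\emptyset$.

Take the sets $U\subseteq G_j$ and $U'\subseteq G'_j$ given by Lemma 4.1, and view both as subsets of $\{0,1\}^{I_j}$. By Fact 2.1 they contain strings that differ in at most $D_j$ positions of $I_j$. Replace $x,x'$ by these strings. No bit outside $I_j$ changes, their sets of large reducers are disjoint, and they lie in $H_{j-1}$ and $H'_{j-1}$.

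We arrive at $x\in H_0$ and $x'\in H'_0$. Lemma 4.1 now gives $U\subseteq G_0$ and $U'\subseteq G'_0$, of density at least $2^{-12k}$ in their $I_0$-fibers. Choose any $y'\in U'$; it lies in at most $k$ reducers. The strings of $U$ are regular, so a small reducer that meets $U$ has density at most $2^{-13k}$ in the fiber of $U$. Since $k2^{-13k}<2^{-12k}$, some $y\in U$ shares no small reducer with $y'$. It shares no large reducer either, so $\Lambda(y)\cap\Lambda(y')=\emptyset$.

Finally, $y\in H_*$ and $y'\in H'_*$. The defining property of these two sets, with Fact 2.1, lets us change $y$ and $y'$ inside $I_0$ so that they differ there in at most $D_0$ positions and still have no common reducer. The resulting strings agree on $W$, so they are at distance at most $\sum_jD_j$. Their distance must exceed $d$, and (3) completes the proof. ∎

**Theorem 4.4.** *$r^*=\Omega(\min\{\tau^2,\ \ell/\log b\})$. In particular, $r^*=\Omega(\tau^2)$ if $d\le\sqrt{b/\log b}$.*

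*Proof.* If the hypothesis of Lemma 4.3 holds, summing the geometric series gives $d<7\sqrt{24nk}$. Since $n=12b/\ell$ and $k<200r$, we get $r=\Omega(\tau^2)$.

Otherwise $\ell=O(r\log2r)$, and so $r=\Omega(\ell/\log2\ell)=\Omega(\ell/\log b)$. For the last claim, $d^2\le b/\log b$ is equivalent to $\tau^2\le\ell/\log b$. ∎

### 4.4 Matching Upper Bound

Used on the whole string, ball carving costs about $e^{O(\tau)}$. We instead use it separately on about $\tau^2$ blocks, where each use costs a constant. When the blocks become too short for balls, we use subcubes, following [5].

**Lemma 4.5.** *If $d\le b/12$, then $r^*\le\frac d{2\eta}\,2^{12\eta}$.*

*Proof.* Take $m=\lfloor b/2\ell\rfloor\ge b/4\ell$ disjoint blocks of $2\ell$ positions. Two strings within distance $d$ differ in at most $d'=\lfloor d/m\rfloor$ positions of some block, and $d'\le4\eta\le\ell/3$.

If $d'=0$, use the contents of each block as a key. Otherwise cut each block into $3d'$ pieces of at most $2\ell/(3d')+1$ positions. For each block and each choice of $d'$ of its pieces, use as a key the bits of the block outside those pieces. There are at least $2\ell-2\ell/3-d'\ge\ell$ such bits, so the reducers are small enough. Close strings agree on some key, and $r\le m\,8^{d'}\le(b/2\ell)2^{12\eta}$. ∎

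**Theorem 4.6.** *If $\tau\ge1/40$ and $\eta\le1$, then $r^*=O(\min\{2^\ell,\tau^2\})$.*

*Proof.* Divide the strings into $2^{\ell+1}$ equal groups, with a reducer for each pair of groups. This covers all pairs of strings, so for every $d$,
$$r^*<2^{\ell+1}.\tag{4}$$
It remains to prove $r^*=O(\tau^2)$.

Suppose $\eta\le1/3200$. Let $m=\lceil3200\tau^2\rceil$, which is at most $d$ because $\tau^2=d\eta$. Take $m$ disjoint blocks of $b'=\lfloor b/m\rfloor\ge b/2m$ positions. Two strings within distance $d$ differ in at most $d'=\lfloor d/m\rfloor\ge1$ positions of some block, and
$$d'^2\ell/b'\le2\tau^2/m\le1/1600.$$
So Theorem 3.2 applies to $b',d',\ell$. Run its schema on each block, ignoring the other bits. Every reducer has density at most $2^{-\ell}$, every close pair is covered, and $r\le8m=O(\tau^2)$.

Suppose instead that $1/3200<\eta\le1$. If $d\le b/12$, Lemma 4.5 gives $r^*=O(d)=O(\tau^2)$. If $d>b/12$, then $\ell<12$, and (4) gives $r^*=O(1)$. ∎

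Since $\tau\le1$ implies $\eta\le1$, this theorem also supplies the first row of Table 1 for $1/40\le\tau\le1$.

## 5. Beyond the Quadratic Range

For $\eta\ge1$, the hashing bounds of [11, 13] grow exponentially in $\eta$. The constructions of [5, 14] can pay an additional factor of order $d$. Lemma 4.3 shows that some such factor is necessary, whatever the shape of the reducers.

**Theorem 5.1.** *If $\eta\ge1$ and $d\le b^{0.49}$, then $r^*=\Omega(d\,2^{\eta/100})$ and $r^*=O(d\,2^{12\eta})$.*

*Proof.* **Lower bound.** Suppose first that the hypothesis of Lemma 4.3 holds, and let $t=\max\{0,\log(k/n)\}$. At most $t+1$ terms of its sum have $k_j\ge n$, and each of them is at most $n$. The other terms are bounded by a geometric series with total less than $18n$. Thus
$$\eta=12d/n<24(t+19).$$
If $\eta\ge912$, then $t>\eta/48$, and so
$$200r>k=n2^t\ge(12d/\eta)\,2^{\eta/48}=\Omega(d\,2^{\eta/100}).$$
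If $\eta<912$, the first case in the proof of Theorem 4.4 gives $r=\Omega(\tau^2)=\Omega(d)$, which suffices.

Suppose next that the hypothesis fails. Then $r=\Omega(\ell/\log b)$, as before. Since $\ell\ge b/d\ge b^{0.51}$, we have $r=\Omega(\sqrt b)=\Omega(d^{50/49})$.

We combine this with the usual hashing bound. Resampling at rate $d/b$ changes $d/2$ bits on average, so it changes at most $d$ bits with probability at least $1/2$. By (1), $r\ge\frac12\,2^{\eta/2}$. Therefore $r=r^{49/50}\,r^{1/50}=\Omega(d\,2^{\eta/100})$.

**Upper bound.** If $b\ge144$, then $d\le b/12$ and Lemma 4.5 applies. Otherwise (4) bounds $r^*$ by a constant. ∎

## 6. Summary

For reducers of size $2^{b-\ell}$ with $1\le\ell\le b/2$, the natural unit of Hamming distance is $\sqrt{b/\ell}$. Distances well below one unit need almost no replication. A distance of $\tau\ge1$ units needs $\Theta(\tau^2)$ copies of the average string, provided $d\le\min\{b/\ell,\sqrt{b/\log b}\}$.

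This cost comes from having to cover every output. For instance, when $\eta=1/100$ and $d\le\sqrt{b/\log b}$, one copy of each string covers 99% of the outputs, while covering all of them takes $\Theta(d)$ copies.

### 6.1 Open Problems

For $\eta\le1$ and $d>\sqrt{b/\log b}$, our bounds can differ by a factor $O(\log2\tau)$. We expect the upper bound to be right. The obstacle is the treatment of small reducers in Lemma 4.3, which needs them to have density $2^{-\Omega(r)}$ in a fiber.

The schema of Theorem 3.2 is obtained by the probabilistic method, and we have counted only its communication. It would be useful to reach the same replication rate with a map function computable in time polynomial in $b$.

Finally, Lemma 4.1 uses nothing about Hamming distance. It may give lower bounds for other similarity joins on which counting outputs says little.

## References

[1] F. N. Afrati, A. Das Sarma, S. Salihoglu, and J. D. Ullman. Upper and lower bounds on the cost of a map-reduce computation. arXiv:1206.4377, 2012.

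[2] F. N. Afrati, A. Das Sarma, D. Menestrina, A. Parameswaran, and J. D. Ullman. Fuzzy joins using MapReduce. In *ICDE*, 2012.

[3] F. N. Afrati, A. Das Sarma, A. Rajaraman, P. Rule, S. Salihoglu, and J. D. Ullman. Anchor-points algorithms for Hamming and edit distances using MapReduce. In *ICDT*, 2014.

[4] T. D. Ahle. Optimal Las Vegas locality sensitive data structures. In *FOCS*, 2017. arXiv:1704.02054.

[5] A. Arasu, V. Ganti, and R. Kaushik. Efficient exact set-similarity joins. In *VLDB*, 2006.

[6] J. Balogh, T. Mészáros, and A. Z. Wagner. Two results about the hypercube. arXiv:1710.08509, 2017.

[7] P. Beame and C. Rashtchian. Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube. In *SODA*, 2017. arXiv:1611.04999.

[8] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[9] J. Håstad and A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing*, 3:211–219, 2007.

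[10] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[11] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 21(4), 2007.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when q is tiny). arXiv:0912.0250, 2009.

[14] R. Pagh. CoveringLSH: Locality-sensitive hashing without false negatives. arXiv:1507.03225, 2015.

[15] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 3:295–314, 1993.

[16] The integrity of the hypercube. arXiv:2612.47453.
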